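# Linear Speedup in Personalized Decentralized Bilevel Optimization: Heavy Tails, Corrupted Samples and High Confidence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lu et al. (ICASSP 2022) studied smooth bilevel problems over a network of $n$ clients, each with its own strongly convex lower-level problem. For noise of finite variance, they stated an $O(1/\sqrt{nT})$ bound on the expected squared stationarity error after $T\gtrsim n^4$ iterations. We keep their assumptions on the objectives, weaken those on the noise, and obtain exponentially high confidence.

With finite variance and $T\gtrsim n^3$, the average hypergradient norm of our iterates is $O((nT)^{-1/4})$ with probability $1-e^{-\sqrt{nT}}$, even if an adversary replaces $\sqrt{nT}$ oracle answers. If the lower-level gradient noise has only a $q$-th moment, $4/3<q<2$, and the other noise has finite variance, the same rate holds once $T\gtrsim n^{(5q-4)/(3q-4)}$, with smaller confidence and corruption budgets. No dimension-free algorithm can lower the threshold $4/3$ or this exponent. Both results follow from a complexity bound that allows heavy tails in every oracle. The method uses mini-batches, a spanning tree, and products with the mixed Hessian block in both directions.

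***Index Terms***— Decentralized bilevel optimization, personalized learning, heavy-tailed noise, high-probability convergence, lower bounds

## 1. INTRODUCTION

Clients with different data distributions often train a shared model and adapt part of it locally, as in meta-learning [1, 2]. This leads to a bilevel problem with one lower level per client. For a single strongly convex lower level, stochastic methods [3, 4] reach hypergradient norm $\epsilon$ with about $\epsilon^{-4}$ samples, which is optimal already for single-level problems [5]. When a network shares one lower-level variable, D-SOBA [6] and SPARKLE [7] divide this cost by $n$ after a transient period.

The personalized problem is harder to parallelize, because a client can learn its lower-level solution only from its own samples. Lu et al. [8] proposed the primal-dual method SPDB for this problem and stated the rate $O(1/\sqrt{nT})$ for $T\gtrsim n^4$. The later method LoPA [9] has leading term $(\sigma_{\rm p}+\sigma_{\rm c}/\sqrt n)/\sqrt T$, in which the lower-level noise $\sigma_{\rm p}$ gains nothing from $n$. These two works are the closest to ours. Both assume finite variance and give bounds in expectation.

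Heavy tails have been studied for single-level problems [10, 11], for bilevel problems on one machine [12], and for a shared lower level [13]. In the high-probability bounds of [11], a power of $\log(1/\delta)$ multiplies the leading term, where $\delta$ is the failure probability. An additive dependence is known for sub-Gaussian noise [14]. Personalization adds a difficulty: making each of the $n$ local estimates reliable would charge every client the full price of confidence. We instead control all estimation errors in the network with one supermartingale. Our contributions are as follows.

- We bound the iteration complexity when upper-level gradients and Hessian products have $p$-th moments and lower-level gradients have $q$-th moments, $1<q\le p\le2$ (Theorem 1). For the average residual of the iterates, $\log(1/\delta)$ and the number of corrupted answers enter additively and are divided by $n$.
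- For $p=2$, the rate of [8] is attainable after polynomially many iterations in $n$ if and only if $q>4/3$. We determine the optimal exponent (Corollary 2 and Remark 5).
- We prove dimension-free lower bounds for all randomized algorithms when $\log n\le1/\epsilon$ (Theorem 2). They match every term of Theorem 1 except the one containing the graph diameter. The match is up to constants for $q=2$ and up to a polylogarithmic factor otherwise.

## 2. MOTIVATION AND PROBLEM FORMULATION

Consider local least-squares fine-tuning with a proximal penalty toward a shared model. Heavy-tailed labels make the lower-level gradient heavy-tailed but do not affect the Hessian. We therefore give that gradient its own tail index.

The problem of [8] is
$$\min_{\mathbf x}\ \frac1n\sum_{i=1}^n f_i(x_i,y_i^*(x_i))\quad\text{s.t.}\quad A\mathbf x=0,\quad y_i^*(x_i)=\arg\min_{y\in\mathbb R^m}g_i(x_i,y),\tag{1}$$
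where $x_i\in\mathbb R^d$ and $A$ is the incidence matrix of the graph. Let $F(x)$ be the objective at a common point $x$. Write $z=(x,y)$ and $H_i=\nabla^2_{yy}g_i$, and let $J_i$ be the Jacobian of $\nabla_yg_i$ in $x$. Then
$$\nabla F(x)=\frac1n\sum_i\overline\nabla f_i(x,y_i^*(x)),\qquad \overline\nabla f_i=\nabla_xf_i-J_i^\top H_i^{-1}\nabla_yf_i .$$

We measure progress by the residual
$$\mathcal R(x,\mathbf y)=\|\nabla F(x)\|+\frac1n\sum_i\min\{1,\|y_i-y_i^*(x)\|\}.$$
Our clients share $x$ exactly, so $A\mathbf x=0$. Since the range of $A^\top$ is $\mathbf 1^\perp$, the Lagrangian of (1) then satisfies $\min_\lambda\|\nabla\mathcal L(\mathbf x,\lambda)\|^2=\|\nabla F(x)\|^2/n$. A small residual thus gives an approximate KKT point.

An oracle call at client $i$ estimates one of
$$\nabla f_i(z),\qquad\nabla_yg_i(z),\qquad J_i(z)u+H_i(z)v,\qquad J_i(z)^\top v .$$
In one **iteration**, each client makes at most one call and exchanges one message with each neighbor. Mini-batches are therefore charged in full.

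## 3. ROBUST TRACKING FRAMEWORK

The constants $L,\mu,\sigma,p,q$ are defined in Section 4, and $\kappa=L/\mu$. Hats on derivatives denote answers to fresh calls.

**Multiscale mean.** The estimator $\mathrm{Mean}(s,N,G)$ has exponent $s\in(1,2]$, horizon $N$ and scale $G$. It receives vectors $\tilde X_1,\dots,\tilde X_N$. For each level $k\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, put
$$\tau_k=G\Big(\frac Nk\Big)^{1/s},\qquad \rho_k=\frac{11k\tau_k}N,\qquad \hat M_{k,t}=\frac1N\sum_{l\le t}\mathrm{clip}(\tilde X_l,\tau_k),\tag{2}$$
where $\mathrm{clip}(\cdot,\tau)$ projects onto the ball of radius $\tau$. The output $\hat M_t$ is $\hat M_{k,t}$ for the smallest $k$ such that $\|\hat M_{k,t}-\hat M_{k',t}\|\le2\rho_{k'}$ at all higher levels $k'$.

This combines truncated means [15] with Lepski's rule, in the spirit of the estimators of [16] that serve many confidence levels at once. The parallel between confidence and corruption is known in mean estimation [17].

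**Anchors.** To estimate $\nabla_yg_i(z)$ with horizon $N$, client $i$ first draws $N$ gradient samples. It picks a sample $c$ that has more than $N/2$ of them within distance $20\sigma$, or sets $c=0$ if there is none. It then draws $N$ new samples, subtracts $c$, applies $\mathrm{Mean}(q,N,31\sigma)$, and adds $c$ back. We call the result an *anchor*.

**Path samples.** After moving from $z=(x,y)$ to $z'=(x',y')$, the client draws
$$\hat J_i(z_\omega)(x'-x)+\hat H_i(z_\omega)(y'-y),\qquad z_\omega=z+\omega(z'-z),\quad\omega\sim\mathrm{Unif}[0,1].\tag{3}$$
The mean of (3) is $\nabla_yg_i(z')-\nabla_yg_i(z)$. This way of updating a gradient estimate comes from [18, 19].

**Hypergradients.** We use the Neumann series, as in [3], with a small constant $\gamma$. A term of order $0$ is $Y_0=\hat\nabla_xf_i$. A term of order $j\ge1$ is
$$Y_j=-\gamma\hat J_i^\top v_{j-1},\qquad v_0=\hat\nabla_yf_i,\quad v_l=v_{l-1}-\gamma\hat H_iv_{l-1}.$$
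For batch size $B$, let $B_j=\lfloor B/(j+1)^3\rfloor$ and $B'=\sum_jB_j\in[B,2B]$. For each $j$ with $B_j\ge1$, every client draws $B_j$ independent copies of $(B'/B_j)Y_j$.

The network applies $\mathrm{Mean}(p,nB',G_0)$ to all these samples, with $G_0$ from Lemma 1. The sums in (2) are added along a breadth-first spanning tree, and the root broadcasts the output (compare the exact averaging in [20]).

**Algorithm 1** (Robust tracking)

*Input:* accuracy $\epsilon$, batch size $B$, block length $\nu$, number of steps $K$. Set $N=\nu B$, $x^0=0$ and $y_i^0=0$. Write $z_i^r=(x^r,y_i^r)$.

*For* $r=0,\dots,K-1$:

1. If $\nu$ divides $r$, each client computes an anchor $\bar u_i$ at $z_i^r$ with horizon $N$. It also opens a new *path estimator* $\mathrm{Mean}(p,N,7\kappa^2(L+\sigma)\epsilon)$, whose current output $\hat M_i$ is initially $0$.
2. Each client sets $u_i^r=\bar u_i+\nu\hat M_i$.
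3. The network computes a hypergradient estimate $h^r$ at the points $z_i^r$ with batch size $B$.
4. With the convention $0/0=0$, set
$$x^{r+1}=x^r-\epsilon\frac{h^r}{\|h^r\|},\qquad y_i^{r+1}=y_i^r-6\kappa^2\epsilon\frac{u_i^r}{\|u_i^r\|}.$$
5. Each client feeds $B$ samples (3) for this move to its path estimator.

*Remark 1.* On a graph of diameter $D$, the algorithm takes at most $K(5B+2D)$ iterations. Each tree edge carries two messages per step, each of $O(\log(2nB))$ vectors in $\mathbb R^d$. Lower-level variables are never transmitted.

## 4. THEORETICAL CONVERGENCE RESULTS

**Assumptions.**

- **A1.** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are $L$-Lipschitz. Also $F(0)-\inf F\le\Delta$ and $\|y_i^*(0)\|\le L$.
- **A2.** Each $g_i(x,\cdot)$ is $\mu$-strongly convex.
- **A3.** The graph is connected, with diameter $D$.
- **A4.** Each call uses a fresh independent seed and produces an unbiased answer. For some $1<q\le p\le2$, the error has $L^q$ norm at most $\sigma$ for $\nabla_yg_i$. It has $L^p$ norm at most $\sigma$ for $\nabla f_i$, and at most $\sigma$ times the norm of the direction for the products. An adversary who sees everything drawn so far may replace up to $Z$ answers in total, at any clients and times, by arbitrary vectors.

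The case $p=q=2$, $Z=0$ is the setting of [8], with the variance bound also applied to $\nabla_yf_i$ and the mixed Hessian block, which its hypergradient requires. Put
$$a=\frac p{p-1},\qquad b=\frac q{q-1},\qquad \Gamma=\log(1/\delta)+Z,\qquad 0<\delta\le\tfrac18 .$$
Thus $2\le a\le b$. Constants $C$ and those hidden in $O(\cdot)$ depend only on $L,\mu,\sigma,\Delta,p,q$.

By A1–A2, $y_i^*$ is $\kappa$-Lipschitz and each factor in $\overline\nabla f_i$ is bounded and Lipschitz. Hence $\nabla F$ is bounded and Lipschitz, and
$$\|\overline\nabla f_i(x,y)-\overline\nabla f_i(x,y_i^*(x))\|\le C\min\{1,\|y-y_i^*(x)\|\}.\tag{4}$$

**Convergence analysis.** A *clean* sample is the value obtained at the same point with the same seeds when no answer is replaced. We begin with the hypergradient samples.

**Lemma 1.** *There are constants $\gamma,G_0$ such that the $B'$ clean samples of a client at $z$ take at most $2B$ calls and have $L^p$ norm at most $G_0$. The average of their means is within $C/B$ of $\overline\nabla f_i(z)$.*

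*Proof.* The gradient of $\|\cdot\|^p$ is $(p-1)$-Hölder, so $\mathbb E\|w+\xi\|^p\le\|w\|^p+C_p\mathbb E\|\xi\|^p$ for centered $\xi$. For $\gamma\le1/L$, this gives
$$\mathbb E[\|v_l\|^p\mid v_{l-1}]\le(1-\gamma\mu+C_p\gamma^p\sigma^p)\|v_{l-1}\|^p .$$
Choose $\gamma$ so that the factor is below one. Then $\|Y_j\|_{L^p}\le C\varrho^j$ for some $\varrho<1$. Since $B'/B_j\le4(j+1)^3$, the moment bound follows.

For $j\ge1$ we have $\mathbb EY_j=-\gamma J_i^\top(I-\gamma H_i)^{j-1}\nabla_yf_i$, so $\sum_{j\ge0}\mathbb EY_j=\overline\nabla f_i$. The omitted orders have $(j+1)^3>B$ and contribute at most $C\varrho^{B^{1/3}}\le C/B$. The cost is $\sum_j(j+1)B_j\le2B$. ∎

Next we bound the error of one estimator by a supermartingale. Bounds of this form can be multiplied across dependent estimators.

**Lemma 2.** *Let $X_1,\dots,X_N$ be adapted, with $\mathbb E[\|X_t\|^s\mid\mathcal F_{t-1}]\le G^s$, and let $M_t=N^{-1}\sum_{l\le t}\mathbb E[X_l\mid\mathcal F_{l-1}]$. There is a supermartingale $U_t\ge e$, with deterministic $U_0\le4$, such that the following holds. If the input of $\mathrm{Mean}(s,N,G)$ differs from $(X_t)$ in at most $Z'$ places, then $\eta=\max_t\|\hat M_t-M_t\|/G$ satisfies*
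$$N\eta^{s/(s-1)}\le C_s\,(Z'+\log U_N).\tag{5}$$

*Proof.* Fix a level $k$ and write $\tau=\tau_k$. Clipping changes each conditional mean by at most $G^s\tau^{1-s}=k\tau/N$. Let $S_t$ be the sum of the conditionally centered, clipped $X_l$, $l\le t$, divided by $2\tau$. Its increments have norm at most $1$ and conditional second moment at most $G^s\tau^{-s}/4=k/(4N)$.

We use Pinelis's potential $\cosh\|\cdot\|$ [21]. Its Hessian at $w$ is at most $(\cosh\|w\|)I$. For centered $\xi$ with $\|\xi\|\le1$, Taylor's formula gives
$$\mathbb E\cosh\|w+\xi\|\le(1+\mathbb E\|\xi\|^2)\cosh\|w\|.$$
Thus $e^{k(N-t)/(4N)}\cosh\|S_t\|$ is a supermartingale. Let $W_{k,t}$ be this process stopped when $\|S_t\|\ge4k$, and set
$$U_t=e+\sum_k2e^{-2k}W_{k,t}.$$
Then $U_0\le e+2\sum_{k\ge1}e^{-7k/4}\le4$. If level $k$ stops, then $U_N\ge e^{2k}$.

Consequently, a level $k\ge Z'+\log U_N$ never stops, and for all $t$,
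$$\|\hat M_{k,t}-M_t\|\le(8k+k+2Z')\tau_k/N\le\rho_k.$$
The top level always has error at most $2G$, which is below its $\rho_k$.

Let $k^*$ be the first level that is at least $Z'+\log U_N$, or the top level if there is none. Then $k^*\le2(Z'+\log U_N)$. Since $\rho_k$ increases with $k$, level $k^*$ passes the selection test. Hence
$$\|\hat M_t-M_t\|\le3\rho_{k^*}=33G(k^*/N)^{1-1/s},$$
which proves (5). ∎

For a path or hypergradient estimator, define $\eta$ as in Lemma 2, with $s=p$. For an anchor at $z$, put $\eta=\min\{1,\|\bar u_i-\nabla_yg_i(z)\|\}$ and $s=q$. The next lemma charges $\Gamma$ only once to a whole family of estimators.

**Lemma 3.** *Let $\mathcal E$ be a fixed family of estimators of one kind, all with horizon $N$. With probability at least $1-\delta$,*
$$\frac1{|\mathcal E|}\sum_{j\in\mathcal E}\eta_j\le C\Big(\frac1N+\frac\Gamma{N|\mathcal E|}\Big)^{1-1/s}.$$

*Proof.* Divide the run into phases: the two halves of the anchor computation, each hypergradient computation, and each batch of path samples. Given the earlier phases, the clean samples of a phase are independent. Reveal them one at a time, and then reveal the rest of the phase, including the adversary's actions.

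In this filtration, Lemma 2 applies to hypergradient estimators by Lemma 1. It applies to path estimators because $\|z_i^{r+1}-z_i^r\|\le7\kappa^2\epsilon$.

For an anchor, let $Z'$ count its replaced answers. Let $I_t$ count those of its first $t\le N$ clean samples that are farther than $10\sigma$ from their mean. Each is that far with probability at most $1/10$. Therefore $U'_t=1+e^{I_t-t/5}$ is a supermartingale with $U'_0=2$.

If $I_N+Z'<N/2$, a center $c$ exists. It is within $30\sigma$ of the mean, because two majorities intersect. There are now two cases.

- If $c$ is within $30\sigma$ of the mean, Lemma 2 applies to the second half and supplies $U$.
- Otherwise $Z'+\log U'_N\ge3N/10$, while $\eta\le1$. In this case we keep $U$ at its initial value.

In both cases (5) holds with $UU'$ in place of $U$.

Every estimator $j$ now has a supermartingale $U^{(j)}$ starting at a value at most $8$. Each reveal changes at most one of them, so their product is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta$ their final values satisfy
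$$\sum_j\log U^{(j)}\le|\mathcal E|\log8+\log(1/\delta).$$
A replaced answer spoils at most one sample. Summing (5) therefore gives $N\sum_j\eta_j^{s/(s-1)}\le C(|\mathcal E|+\Gamma)$. Jensen's inequality finishes the proof. ∎

The iterates need only these average errors to be small. Let $e_i^r=u_i^r-\nabla_yg_i(z_i^r)$ and $e_0^r=h^r-n^{-1}\sum_i\overline\nabla f_i(z_i^r)$.

**Lemma 4.** *If $K\ge\epsilon^{-2}$, every run of Algorithm 1 satisfies*
$$\frac1K\sum_{r<K}\mathcal R(x^r,\mathbf y^r)\le C\epsilon+\frac CK\sum_{r<K}\Big(\|e_0^r\|+\frac1n\sum_{i=1}^n\min\{1,\|e_i^r\|\}\Big).$$

*Proof.* Fix a client and drop its index. Put
$$\tilde y^r=y^r-y^*(x^r),\qquad V^r=\sqrt{1+\|\tilde y^r\|^2},\qquad w^r=\|\tilde y^r\|/V^r.$$
The number $w^r$ is within a factor $\sqrt2$ of $\min\{1,\|\tilde y^r\|\}$. The function $\sqrt{1+\|\cdot\|^2}$ is $1$-smooth, and $y^*$ moves by at most $\kappa\epsilon$ per step. Hence
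$$V^{r+1}\le V^r-6\kappa^2\epsilon\frac{\langle\tilde y^r,u^r\rangle}{V^r\|u^r\|}+\kappa\epsilon w^r+C\epsilon^2 .$$

If $\|e^r\|\le\mu\|\tilde y^r\|/2$, then $\langle\tilde y^r,u^r\rangle\ge\mu\|\tilde y^r\|^2/2$ and $\|u^r\|\le3L\|\tilde y^r\|/2$. The two middle terms then sum to at most $-\epsilon w^r$. Otherwise they sum to at most $7\kappa^2\epsilon w^r$, and $w^r\le C\min\{1,\|e^r\|\}$. In both cases,
$$\epsilon w^r\le V^r-V^{r+1}+C\epsilon\min\{1,\|e^r\|\}+C\epsilon^2.\tag{6}$$

For the upper level, use the standard inequality $\langle v,h/\|h\|\rangle\ge\|v\|-2\|h-v\|$ for normalized steps (see [11]). With smoothness and (4), it gives
$$\epsilon\|\nabla F(x^r)\|\le F(x^r)-F(x^{r+1})+2\epsilon\|e_0^r\|+\frac{C\epsilon}n\sum_iw_i^r+C\epsilon^2.\tag{7}$$
Sum (6) and (7) over $r$ and divide by $K\epsilon$. The telescoping terms contribute $C/(K\epsilon)\le C\epsilon$. ∎

**Convergence rate.** Combining the lemmas gives the main result.

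**Theorem 1.** *Assume A1–A4 and let $0<\epsilon\le1$. Choose*
$$B=\Big\lceil\frac{\epsilon^{-a}}n+\epsilon^{-b/p}+\Big(1+\frac\Gamma n\Big)\epsilon^{2-b}\Big\rceil,\qquad \nu=\Big\lceil\frac{\epsilon^{-b}}B\Big\rceil,\qquad K=\nu\Big\lceil\frac{\epsilon^{-2}}\nu\Big\rceil .$$
*With probability at least $1-\delta$, Algorithm 1 satisfies $K^{-1}\sum_{r<K}\mathcal R(x^r,\mathbf y^r)\le C\epsilon$. On every run, its number of iterations is at most*
$$C\Big(\frac{1}{n\epsilon^{2+a}}+\frac1{\epsilon^{2+b/p}}+\frac1{\epsilon^{b}}+\frac{\log(1/\delta)+Z}{n\epsilon^{b}}+\frac D{\epsilon^2}\Big).\tag{8}$$

*Proof.* Since $1-1/p=1/a$ and $b\ge p$, the parameters satisfy
$$\epsilon^{-2}\le K\le3\epsilon^{-2},\quad N\ge\epsilon^{-b},\quad nKB\ge\Gamma\epsilon^{-b},\quad \nu\le2\epsilon^{-b/a},\quad B\ge\epsilon^{-1}.$$
Remark 1 gives (8). Apply Lemma 3 with $\delta/3$ to each of three families.

The $nK/\nu$ anchors have $N|\mathcal E|=nKB$, so their average $\eta$ is at most $C\epsilon$.

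The $nK/\nu$ path estimators likewise have average $\eta$ at most $C\epsilon^{b/a}$. By (3), the target of $\nu\hat M_i$ is exactly the change in $\nabla_yg_i$ since the last anchor. Thus
$$\min\{1,\|e_i^r\|\}\le\eta_{\rm anchor}+C\nu\epsilon\,\eta_{\rm path}.$$
The average of the right side over $i$ and $r$ is at most $C\epsilon$.

The $K$ hypergradient estimators have horizon at least $nB\ge\epsilon^{-a}$. Including the bias from Lemma 1, the average of $\|e_0^r\|$ is at most $C(\epsilon^a+\epsilon^b)^{1/a}+C/B\le C\epsilon$. Lemma 4 completes the proof. ∎

A single good iterate can be selected by validation, as in [22].

**Corollary 1.** *With $O(\log(1/\delta)[(1+\Gamma/n)\epsilon^{-b}+D])$ further iterations, the network finds one iterate with $\mathcal R\le C\epsilon$, with probability at least $1-3\delta$.*

*Proof.* Draw $\ell=\lceil\log_2(1/\delta)\rceil$ iterates independently and uniformly. With probability at least $1-\delta$, one has at most twice the average residual. By (4), A1 and A2, the score
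$$\Big\|\frac1n\sum_i\overline\nabla f_i(z_i)\Big\|+\frac1n\sum_i\min\{1,\|\nabla_yg_i(z_i)\|\}$$
is within a constant factor of $\mathcal R$.

Estimate each score by one hypergradient estimate and $n$ anchors, with batch size and horizon $\lceil(1+\Gamma/n)\epsilon^{-b}\rceil$. Apply Lemma 1, and apply Lemma 3 with $\delta/(2\ell)$ to the two families at each candidate. All scores are then accurate to $C\epsilon$ with probability at least $1-\delta$. Return the candidate with the smallest estimate. ∎

**Corollary 2 (linear speedup).** *Assume A1–A4 with $p=2$ and $4/3<q\le2$. Suppose*
$$T\ge Cn^{(5q-4)/(3q-4)},\qquad \log(1/\delta)+Z\le2(nT)^{1-b/4}.$$
*Within $T$ iterations, Algorithm 1 attains average residual $O((nT)^{-1/4})$ with probability at least $1-\delta$. If $Z=0$, a selected iterate satisfies $\mathbb E\mathcal R^2=O(1/\sqrt{nT})$ within the same budget.*

*Proof.* Take $\epsilon=(C'/(nT))^{1/4}$ with $C'$ large. The exponent in the condition on $T$ equals $(4+b)/(4-b)$, so that condition gives $n\le\epsilon^{-(4-b)/2}$. Since $2\le b<4$ and $D<n$,
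$$\max\{\epsilon^{-b},D\epsilon^{-2}\}\le\epsilon^{-2-b/2}\le\epsilon^{-4}/n=T/C'.$$
The confidence term of (8) is at most $2T(C')^{-b/4}$. Theorem 1 proves the first claim.

For the second, use Corollary 1 with $\delta=\epsilon^2/8$. Its extra cost is $O(\epsilon^{-2-b/2})$. Since $\mathcal R$ is bounded, the failure event contributes $O(\epsilon^2)$ to $\mathbb E\mathcal R^2$. ∎

*Remark 2.* For $p=q=2$, $Z=0$ and $T\ge Cn^3$, all three error bounds stated in [8] can be met at the output. Stationarity, with the best multiplier, and consensus follow from Corollary 2.

For the lower level, freeze the selected $x$ and run $T$ local SGD steps of size $2/(\mu t)$, starting from $t=\lceil2\kappa\rceil$. The mean squared error satisfies $E_{t+1}\le(1-2/t)E_t+C/t^2$, so
$$t(t-1)E_{t+1}\le(t-1)(t-2)E_t+C.$$
The initial squared error is at most $(L+7\kappa^2\epsilon K)^2=O(T)$. Hence $\sum_i\mathbb E\|y_i-y_i^*(x)\|^2=O(n/T)=O(1/\sqrt{nT})$.

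*Remark 3.* We do not rely on Theorem 1 of [8], whose lower-level bound cannot hold uniformly in $n$ as printed. Take $g_i=y^2/2$ with unit Gaussian noise. The SPDB update with $\beta=\sqrt{n/T}$ has stationary variance $\beta/(2-\beta)$ at each client, which is of order $n/\sqrt{nT}$.

## 5. LOWER BOUNDS

We now allow any randomized algorithm whose queries depend on all answers received by all clients in earlier iterations. It outputs a list of at most $T$ points. Chains of hidden random directions come from [23, 5], and rarely informative oracles from [5, 10]. We add a mechanism that hides each direction until some client has learned its own lower-level solution.

**The chain.** Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In this section $x=(x_1,\dots,x_P)$ has blocks in $\mathbb R^{d_0}$, and $v_1,\dots,v_P$ are unit vectors. For $R\ge\epsilon$, put
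$$|x_k|_\epsilon=\sqrt{\epsilon^2+\|x_k\|^2},\qquad s_k=\langle v_k,x_k\rangle-\tfrac12|x_k|_\epsilon,$$
$$\alpha_1=1,\qquad\alpha_k=\psi(s_{k-1}/R-1)\quad(k\ge2).$$
Define $\Phi$ and $Q$, both vanishing near $-\infty$, by
$$\Phi'(s)=\psi(s/\epsilon)-\psi(s/R-2),\qquad Q'(t)=\psi(t+3)-\psi(t-1).$$
Both are nondecreasing, with $\Phi\le3R$ and $Q\le5$. Set
$$F_0=\sum_k\big(\epsilon|x_k|_\epsilon-4\epsilon\Phi(s_k)\big),\qquad Q_k=4\epsilon^2Q(s_k/\epsilon).$$

We have $\|\nabla^js_k\|=O(|x_k|_\epsilon^{1-j})$ for $j=1,2,3$, and $|x_k|_\epsilon\ge\max\{\epsilon,2s_k\}$. Therefore $\|\nabla^j\alpha_k\|=O(R^{-j})$. Each $Q_k$ and each summand of $F_0$ has gradient $O(\epsilon)$ and Hessian $O(1)$. These constants are absolute.

Let $k(x)$ be the largest $k$ such that $k=1$ or $s_{k-1}>R$. For $k>k(x)$, both $\alpha_k$ and $\nabla\alpha_k$ vanish at $x$.

**Lemma 5.** *Let $\theta_k:[0,1]\to[0,1]$ be smooth and nondecreasing with $\theta_k(1)=1$, and let $F=F_0-\sum_kQ_k\theta_k(\alpha_k)$. Then $F(0)-\inf F\le32P\epsilon R$. Moreover, $\|\nabla F(x)\|\ge\epsilon/2$ whenever $s_P\le0$.*

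*Proof.* Each block lowers $F$ by at most $12\epsilon R+20\epsilon^2$, which gives the first claim.

Let $k$ be the first index with $s_k<2R$, so that $\alpha_k=1$. Monotonicity of the term with index $k+1$ gives
$$\nabla_{x_k}F=\epsilon\frac{x_k}{|x_k|_\epsilon}-\omega\nabla s_k,\qquad\omega\ge4\epsilon\big(\Phi'(s_k)+Q'(s_k/\epsilon)\big)\ge0 .$$
If $s_k\ge-2\epsilon$, then $\omega\ge4\epsilon$. Since $\langle v_k,\nabla s_k\rangle\ge1/2$, we get $\langle v_k,\nabla_{x_k}F\rangle\le-\epsilon$.

If $s_k<-2\epsilon$, then $|x_k|_\epsilon>4\epsilon/3$ and $\langle x_k,\nabla s_k\rangle=s_k+\epsilon^2/(2|x_k|_\epsilon)<0$. The radial derivative is then at least $\epsilon\|x_k\|/|x_k|_\epsilon>\epsilon/2$. ∎

**Theorem 2.** *Let $L$ exceed an absolute constant, and let $0<\mu\le1/2$, $\sigma,\Delta>0$ and $1<q\le p\le2$. There is $c>0$, depending only on these parameters, such that the following holds for $\epsilon\le c$, $\delta\le1/8$ and $\log n\le1/\epsilon$. Suppose a $T$-iteration algorithm outputs a list with average $\|\nabla F\|$ below $\epsilon/2$, with probability at least $1-\delta$, on every instance of A1–A4 in every dimension. Then*
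$$T\ge c\Big(\frac1{n\epsilon^{2+a}}+\frac{\epsilon^{-2-b/p}+\epsilon^{-b}}{\log^{b/2-1}(n/\epsilon)}+\frac{\log(1/\delta)+Z}{n\epsilon^b}\Big).$$

*Proof.* We treat the three terms separately. Let $\Delta'=\min\{\Delta,1\}$. Attach an independent $\chi\sim\mathrm{Bernoulli}(\pi)$ to each of the $nT$ possible calls. Draw the $v_k$ independently and uniformly from the sphere. A vector $w$ independent of $v_k$ satisfies
$$\mathbb P(\langle v_k,w\rangle>\|w\|/2)\le e^{-d_0/8}.\tag{9}$$

*First term.* Take $R=\epsilon$, $P=\lfloor\Delta'/(32\epsilon^2)\rfloor$, $g_i=\|y\|^2/2$ and $f_i=F_0-\sum_kQ_k\alpha_k$. Each block occurs in a bounded number of terms. Hence $\nabla^2f_i=O(1)$ and $\nabla f_i=O(\epsilon\sqrt P)=O(1)$, and A1–A2 hold by Lemma 5.

The oracle multiplies the gradient of $Q_k\alpha_k$ for $k=k(x)$ by $\chi/\pi$, and is otherwise exact. Its error has $L^p$ norm $O(\epsilon\pi^{-1/a})$, so A4 holds with $\pi=C\epsilon^a$.

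Order the calls by iteration, and treat the outputs as final queries. A query has *index* $k$ if exactly $k-1$ earlier calls had $\chi=1$. Call it *bad* if
$$\langle v_j,x_j\rangle>\|x_j\|/2\quad\text{for some }j\ge k.\tag{10}$$
Near a query that is not bad, $\Phi(s_j)$ vanishes for $j\ge k$ and $\alpha_j$ vanishes for $j>k$.

Consider an auxiliary run that always omits these terms and computes $k(x)$ among indices at most $k$. It agrees with the true run until the first bad query. An auxiliary answer of index $k$ does not involve $v_{k+1},\dots,v_P$, and it involves $v_k$ only if $\chi=1$. Thus, given the $\chi$'s, a query of index $k$ is independent of $v_k,\dots,v_P$. By (9), the probability of any bad query tends to zero as $d_0\to\infty$.

If $nT\pi\le P/8$, the outputs have index at most $P$ with probability at least $7/8$. For large $d_0$, Lemma 5 then makes the algorithm fail with probability at least $3/4$ on some instance. Hence $T\ge c\epsilon^{-2-a}/n$.

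*Second term: the instance.* Put
$$\rho=\epsilon^{1-b/a}\ge1,\qquad R=\min\{\rho,\Delta'/(32\epsilon)\},\qquad P=\lfloor\Delta'/(32\epsilon R)\rfloor.$$
Either $R=\rho$ or $P=1$, and in both cases $P\ge c(1+\epsilon^{-2+b/a})$. Let $y$ also have $P$ blocks in $\mathbb R^{d_0}$. Draw independent $w_{ik}\sim\mathcal N(0,I/d_0)$, and define
$$g_i=\tfrac12\|y\|^2-\epsilon\sum_k\alpha_k\langle w_{ik},\Pi(y_k)\rangle,\qquad f_i=F_0-\sum_kQ_k\Psi(y_k/\epsilon-w_{ik}),$$
where $\Pi(\xi)=\xi\,(1-\psi(\|\xi\|^2/\rho^2-1))$ and $\Psi(\xi)=1-\psi(16\|\xi\|^2)$.

Suppose all $\|w_{ik}\|\le2$, an event whose probability tends to one as $d_0\to\infty$. For $j=1,2,3$, the $j$-th derivative of $\alpha_k\langle w,\Pi(y_k)\rangle$ is $O(\|w\|\rho^{1-j})$. These terms use disjoint variables. Thus $g_i$ satisfies A1, and it satisfies A2 for small $\epsilon$. The function $f_i$ satisfies A1 as before.

Since $\Pi$ is the identity on the unit ball, the $k$-th block of $y_i^*(x)$ is $\epsilon\alpha_kw_{ik}$. So $F$ has the form in Lemma 5 with
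$$\theta_k(\alpha)=\frac1n\sum_i\Psi((\alpha-1)w_{ik}),$$
and its initial gap is at most $\Delta$.

*Second term: the oracle.* Let $\Lambda=\lceil\log_2(8nP)\rceil$. The oracle returns $\nabla f_i$ exactly. In every other answer, it replaces $w=w_{i,k(x)}$ by
$$\hat w=\frac\chi\pi\big(w+\sqrt\Lambda\,\zeta\big),\qquad\zeta\sim\mathcal N(0,I/d_0).$$
Answers are affine in $w$, so they are unbiased. The gradient error has $L^q$ norm $O(\epsilon\sqrt\Lambda\,\pi^{-1/b})$. For a unit direction, the product error has $L^p$ norm $O(\epsilon^{b/a}\sqrt\Lambda\,\pi^{-1/a})$. Since $b\ge a$, A4 holds with $\pi=C\epsilon^b\Lambda^{b/2}$. The condition $\log n\le1/\epsilon$ makes $\pi$ small.

*Second term: hiding.* Split time into epochs of $M=\lfloor\Lambda/(2e\pi)\rfloor$ iterations, and suppose $T\le PM$. Assign the outputs to epoch $P$. A query of client $i$ in epoch $k$ is *bad* if (10) holds, or if
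$$\|y_j/\epsilon-w_{ij}\|\le1/4\quad\text{for some }j\ge k.\tag{11}$$
Only (10) applies to outputs.

In epoch $k$, an auxiliary run omits the terms containing $\Phi(s_j)$ or $Q_j$ for $j\ge k$, and those containing $\alpha_j$ for $j>k$. It computes $k(x)$ among indices at most $k$. Again the two runs agree until the first bad query.

Through epoch $k$, the auxiliary run is independent of $v_k,\dots,v_P$ and of all $w_{ij}$ with $j>k$. It depends on $w_{ik}$ only through the observations $w_{ik}+\sqrt\Lambda\zeta$ made by client $i$ in epoch $k$ when $\chi=1$ and $k(x)=k$. A client has $\Lambda$ or more calls with $\chi=1$ in an epoch with probability at most $(eM\pi/\Lambda)^\Lambda\le2^{-\Lambda}$. With probability at least $7/8$, this happens for no client and no epoch.

Condition on the hidden vectors of index below $k$, the algorithm's randomness, and all past $\chi$'s and observations $\hat w$. Each observation concerns a single hidden vector, chosen as a function of the past, so the likelihood factorizes. After $l\le\Lambda$ observations, $w_{ij}$ is therefore Gaussian with covariance
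$$\frac{I}{d_0(1+l/\Lambda)}\succeq\frac I{2d_0}.$$
Any ball of radius $1/4$ then has conditional probability at most
$$\mathbb P\big(\|\mathcal N(0,I_{d_0})\|^2\le d_0/8\big)\le e^{-d_0/2}.$$
This bounds (11), and (9) bounds (10).

For large $d_0$, with probability at least $3/4$ the instance is valid and no query or output is bad. By Lemma 5, the algorithm fails with probability at least $3/4$ on some valid instance. Hence
$$T>PM\ge c\,(1+\epsilon^{-2+b/a})\,\epsilon^{-b}\Lambda^{1-b/2}.$$
Since $b-b/a=b/p$ and $\Lambda=O(\log(n/\epsilon))$, this is the second term.

*Third term.* Take scalar variables, $f_i=\sqrt{1+(x-y)^2}$ and $g_i=(y-\theta)^2/2$, with a common $\theta=\pm\epsilon$. The two objectives satisfy $|F_+'(x)|+|F_-'(x)|\ge\epsilon$ for every $x$, so no list succeeds for both signs.

The lower-level gradient oracle returns $y-\theta\chi/\pi$, and the other oracles are exact. A4 holds with $\pi=(2\epsilon/\sigma)^b\le1/2$. The adversary replaces the first $Z$ lower-level gradient answers having $\chi=1$ by $y$.

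On the event $\{\sum\chi\le Z\}$, the runs for the two signs coincide, so this event has probability at most $2\delta$. Its probability is at least $e^{-2\pi nT}$, and also at least $1-\pi nT/(Z+1)$. Thus $\pi nT\ge\frac12\log(1/(2\delta))$ and $\pi nT\ge3Z/4$, which gives the third term. ∎

*Remark 4.* If $D\le1/\epsilon$, the diameter term in (8) is dominated by $\epsilon^{-2-b/p}$. In the range of Theorem 2, the bound (8) is then optimal up to a constant for $q=2$, and up to the factor $\log^{b/2-1}(n/\epsilon)$ in general.

*Remark 5.* Let $p=2$, $T=n^\vartheta$ and $\epsilon\asymp(nT)^{-1/4}$. Then $\epsilon^{-2-b/2}$ exceeds $T$ by a power of $n$ whenever $\vartheta(4-b)<4+b$. The exponent in Corollary 2 therefore cannot be lowered, and for $q\le4/3$ no polynomial transient period suffices. For $q<4/3$, the term $\epsilon^{-b}$ rules out the rate even for fixed $n$ as $T\to\infty$.

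## 6. CONCLUDING REMARKS

When upper-level gradients and Hessian products have finite variance, linear speedup in personalized bilevel optimization survives lower-level gradient noise with any moment above $4/3$. The costs of confidence and corruption are shared among the clients, because convergence requires only that their estimates be accurate on average.

The method needs known problem constants and a bound on $Z$, and it assumes reliable communication. Its optimal confidence dependence concerns the average residual; selecting one iterate costs the extra term in Corollary 1. We have not shown that this extra term or the diameter term is necessary, and a polylogarithmic gap remains for $q<2$.

## 7. REFERENCES

[1] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," ICML, 2017.

[2] A. Raghu, M. Raghu, S. Bengio, and O. Vinyals, "Rapid learning or feature reuse? Towards understanding the effectiveness of MAML," ICLR, 2020.

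[3] S. Ghadimi and M. Wang, "Approximation methods for bilevel programming," arXiv:1802.02246, 2018.

[4] T. Chen, Y. Sun, and W. Yin, "Tighter analysis of alternating stochastic gradient method for stochastic nested problems," NeurIPS, 2021.

[5] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[6] B. Kong, S. Zhu, S. Lu, X. Huang, and K. Yuan, "Decentralized bilevel optimization: A perspective from transient iteration complexity," arXiv:2402.03167, 2024.

[7] S. Zhu, B. Kong, S. Lu, X. Huang, and K. Yuan, "SPARKLE: A unified single-loop primal-dual framework for decentralized bilevel optimization," arXiv:2411.14166, 2024.

[8] S. Lu, X. Cui, M. S. Squillante, B. Kingsbury, and L. Horesh, "Decentralized bilevel optimization for personalized client learning," ICASSP, 2022.

[9] Y. Niu, J. Xu, Y. Sun, Y. Huang, and L. Chai, "Distributed stochastic bilevel optimization: Improved complexity and heterogeneity analysis," arXiv:2312.14690, 2023.

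[10] J. Zhang et al., "Why are adaptive methods good for attention models?," NeurIPS, 2020.

[11] A. Cutkosky and H. Mehta, "High-probability bounds for non-convex stochastic optimization with heavy tails," NeurIPS, 2021.

[12] Z. Liu and L. Luo, "Stochastic bilevel optimization with heavy-tailed noise," arXiv preprint, 2025.

[13] X. Zhang et al., "Nonconvex decentralized stochastic bilevel optimization under heavy-tailed noises," arXiv preprint, 2025.

[14] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen, "High probability convergence of stochastic gradient methods," ICML, 2023.

[15] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, 2013.

[16] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, 2016.

[17] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: The optimality of trimmed mean," *Ann. Statist.*, 2021.

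[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, "Second-order information in non-convex stochastic optimization: Power and limitations," COLT, 2020.

[19] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi, "One sample stochastic Frank-Wolfe," AISTATS, 2020.

[20] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," ICML, 2021.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[22] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.
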